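# Learning Dynamics of Tied Linear Denoising Autoencoders with Strong Sampled Noise: an Exact Rank Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for denoising autoencoders (DAEs) usually averages the loss over the corruption, whereas training draws fresh corruption at every step. We show that the two procedures can learn different numbers of features, and we determine that number. We study linear DAEs with tied weights, bounded data and noise, a positive definite input covariance $\Sigma$ and a loose cap on the weight norm. The noise variance $\sigma^2$ is large, and $T=\alpha\sigma^2/B$ is fixed, where $\alpha$ is the learning rate and $B$ the batch size.

We solve the limiting stochastic dynamics from every initialisation. We then prove that the discrete algorithm, run for infinite time, almost surely keeps one feature for each positive Lyapunov exponent of an explicit linear equation, up to the rank of the initialisation. All other features decay exponentially. This holds whenever no exponent is zero. For whitened data in dimension $D$, the $k$-th exponent is positive exactly when $k<(D+1)/4+1/(2T)$, and the limiting stationary spectrum is a Laguerre ensemble. For general $\Sigma$ and $TD\le1/8$, the number of features matches that of weight decay with penalty $T\operatorname{tr}\Sigma/2$, up to an explicit error.

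## 1. Introduction

A denoising autoencoder learns features by recovering data from corrupted copies (Vincent et al., 2008). A basic question is which features the corruption removes. Pretorius, Kroon and Kamper (2018) answered it for linear DAEs with aligned initial weights, trained on the loss *averaged* over the noise. Each direction of variation is then shrunk by a positive factor. Unlike weight decay, averaged noise neither removes a direction nor delays its growth from small weights.

We build on that analysis by dropping the average. The optimal learning rate derived there is inversely proportional to the noise variance when the noise is strong. Under this scaling the sampling fluctuations do not vanish as the learning rate shrinks. They also couple all directions of variation, so the dynamics cannot be reduced to independent scalar equations.

Gradient noise is known to favour low rank (Chen et al., 2023; Varre et al., 2024). For tied weights and strong noise, we find the exact rank that the discrete algorithm selects, the rates at which the other features vanish, and the long-run distribution of the learned mapping. No alignment or small initialisation is assumed.

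We define the model in §2 and solve its limiting dynamics in §3. The rank law is stated in §4, with explicit formulas for whitened data and for noisy targets. In §5 we show that, for clean targets and small $TD$, sampled noise selects rank much as weight decay does. Proofs are in the supplementary material.

## 2. Linear DAEs with Sampled Noise

The network has decoder $W\in\mathbb R^{D\times H}$ and encoder $W^\top$. Such tied weights are common for DAEs (Vincent, 2011), although Pretorius et al. use untied ones.

Each step uses a batch $x_1,\dots,x_B$ of bounded vectors. Batches are i.i.d. across steps, and
$$\Sigma=\mathbb E\Big[\frac1B\sum_b x_bx_b^\top\Big]$$
has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$. Both minibatch and full-batch training on a finite data set are included.

The corrupted input is $\tilde x_b=x_b+\sigma\xi_b$. The coordinates of $\xi_b$ are drawn afresh and independently from a fixed bounded distribution with mean zero and variance one. We take a gradient step of size $\alpha$ on
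$$\frac1{2B}\sum_b\|y_b-WW^\top\tilde x_b\|^2 .$$

We treat two kinds of target. Each comes with a learning rate and a matrix $K$ that will describe the gradient noise.

| Target | $y_b$ | $\alpha$ | $K$ |
|---|---|---|---|
| Clean (the usual DAE) | $x_b$ | $TB/\sigma^2$ | $T\Sigma$ |
| Noisy (Lehtinen et al., 2018) | $x_b+\sigma\xi_b'$ | $TB/\sigma^4$ | $TI$ |

Here $\xi_b'$ is an independent copy of $\xi_b$. The data distribution, $D$, $H$, $B$ and $T>0$ are fixed, and $\sigma$ is large.

Rare events could make a cubic update diverge over an infinite run. We therefore rescale $W$ by a scalar, initially and after each step, whenever this is needed to keep
$$\|W\|_F^2\le\sigma^{-2}\alpha^{-1/2}.$$
The cap is loose, because minimisers of the averaged loss have $\|W\|_F^2=O(\sigma^{-2})$. Those minimisers have rank $\min(H,D)$ at every noise level.

## 3. Learning Dynamics under Sampled Noise

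We first rescale the update and identify its limit. We then express the limit through a linear stochastic equation, whose growth rates take over the role played by the $\lambda_j$ in the averaged theory.

### 3.1. The stochastic update

Put $Z=\sigma W$ and $U=ZZ^\top$, and let $s_1(U)\ge\dots\ge s_D(U)$ be the eigenvalues of $U$. One step is
$$Z_{n+1}=c_n(I+A_n)Z_n,\qquad A_n=\alpha J_n-\alpha(U_nS_n+S_nU_n),\tag{1}$$
where $c_n\le1$ enforces the cap and
$$J_n=\frac1B\sum_b(y_b\tilde x_b^\top+\tilde x_by_b^\top),\qquad S_n=\frac1{B\sigma^2}\sum_b\tilde x_b\tilde x_b^\top .$$

Let $\beta_t$ be a $D\times D$ matrix of independent Brownian motions, and set
$$N_t=K^{1/2}\beta_t+\beta_t^\top K^{1/2},\qquad M_t=2\Sigma t+N_t .$$
We have $\mathbb EJ_n=2\Sigma$ and $\mathbb ES_n=I+\Sigma/\sigma^2$. For either kind of target, $\alpha\operatorname{Cov}(J_n)\to\operatorname{Cov}(N_1)$ as $\sigma\to\infty$. In the time $t=\alpha n$, this leads to the Itô equation
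$$dZ=(dM-2U\,dt)Z,\qquad U=ZZ^\top.\tag{2}$$

### 3.2. Exact solution from any initialisation

Let $\Phi_t$ solve the linear equation
$$d\Phi=dM\,\Phi,\qquad\Phi_0=I.\tag{3}$$

**Proposition 1.** *For fixed $Z_0$, the process $U_{\lfloor t/\alpha\rfloor}$ converges in distribution on bounded time intervals, as $\sigma\to\infty$, to the process $U_t$ of (2). With $Y_t=\Phi_tZ_0$,*
$$U_t=Y_t\Big(I+4\int_0^tY_s^\top Y_s\,ds\Big)^{-1}Y_t^\top.\tag{4}$$

Setting $K=0$ and taking aligned weights turns (4) into the sigmoidal curves of the averaged theory.

### 3.3. Growth rates

We identify a $k$-dimensional subspace with its orthogonal projection $\Pi$. Under $\Phi_t$ it performs a diffusion with a unique stationary law $\nu_k$. Set $\Gamma_0=0$ and
$$\Gamma_k=\int g_k\,d\nu_k,\qquad g_k(\Pi)=2\operatorname{tr}(\Sigma\Pi)+\frac{D-4k-2}2\operatorname{tr}(K\Pi)+\frac k2\operatorname{tr}K.\tag{5}$$
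The numbers $\chi_k=\Gamma_k-\Gamma_{k-1}$ are the Lyapunov exponents of (3). They depend only on $\Sigma$ and $K$.

**Lemma 2.** *We have $\chi_1\ge\dots\ge\chi_D$. There is a constant $C$ such that, for all $t\ge0$ and all $U_0\succeq0$ with $s_k(U_0)>0$,*
$$\Big|\,\mathbb E\log\frac{s_k(\Phi_tU_0\Phi_t^\top)}{s_k(U_0)}-2\chi_kt\,\Big|\le C.$$

We write $r$ for the number of positive exponents, so that $\Gamma_r=\max_k\Gamma_k$.

## 4. The Effects of Sampled Noise: the Rank Law

Proposition 1 concerns bounded time intervals. Our main theorem concerns the algorithm (1) itself, at a fixed finite noise level and over infinite time.

**Theorem 3.** *In the setting of §2, suppose that no $\chi_k$ is zero, and let $0<\delta<\min_k|\chi_k|$. There are $b>0$ and $\sigma_0$ such that the following holds for every $\sigma\ge\sigma_0$ and every initialisation. With $m=\min(r,\operatorname{rank}W_0)$, almost surely:*

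*(a) For $m<k\le\operatorname{rank}W_0$, the eigenvalue $s_k(U_n)$ decays exponentially. Both the lower and upper limits of $(\alpha n)^{-1}\log s_k(U_n)$ lie within $\delta$ of $2\chi_k$.*

*(b) If $m\ge1$, the steps at which $s_m(U_n)<b$ have upper density at most $\delta$.*

*(c) Every limit point of the empirical distribution of $U_1,\dots,U_n$ is within Prokhorov distance $\delta$ of $\pi_m$, the unique stationary law of $U_t$ on matrices of rank $m$.*

A continuously distributed random initialisation has full rank. The network then keeps exactly $\min(H,r)$ features, and width beyond $r$ adds none.

The exponents are explicit whenever the gradient noise is isotropic.

**Theorem 4.** *Suppose that $K=\kappa I$. This covers noisy targets with any $\Sigma$, and clean targets with whitened data.*

*(a) With $d\Pi$ the uniform measure on projections of rank $k$,*
$$\Gamma_k=2\,\frac{\int\operatorname{tr}(\Sigma\Pi)\,e^{\operatorname{tr}(\Sigma\Pi)/\kappa}\,d\Pi}{\int e^{\operatorname{tr}(\Sigma\Pi)/\kappa}\,d\Pi}+\kappa k(D-2k-1).$$

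*(b) If also $\Sigma=\lambda I$, then $\chi_k=2\lambda+\kappa(D+1-4k)$. For $1\le m\le r$, the law $\pi_m$ is rotation invariant, and its nonzero eigenvalues have joint density proportional to*
$$w(s)=\prod_{i<j}|s_i-s_j|\;\prod_{i=1}^m s_i^{\chi_m/(4\kappa)-1}e^{-s_i/(2\kappa)}.\tag{6}$$

For the usual DAE on whitened data we have $\kappa=T\lambda$. The $k$-th exponent is then positive exactly when
$$\boxed{\,k<\frac{D+1}4+\frac{B}{2\alpha\sigma^2}\,}$$

As an example, take $D=H=784$, $B=32$ and $\alpha\sigma^2=1/3$. For all sufficiently large $\sigma$, training from a full-rank initialisation keeps exactly 244 features, while the minimiser of the averaged loss has 784. All directions have the same variance here, so no threshold applied to them separately could give this answer.

## 5. Sampled Noise and Weight Decay

For tied weights, the weight decay penalty of Pretorius et al. is $\gamma\|W\|_F^2$. If it is added to the averaged loss and $H\ge D$, the optimal mapping has eigenvalues $(\lambda_j-\gamma)_+/(\lambda_j+\sigma^2)$. Its rank, and the limit of $\operatorname{tr}U$ for strong noise, are
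$$r_\gamma=\#\{j:\lambda_j>\gamma\},\qquad\Lambda_\gamma=\sum_j(\lambda_j-\gamma)_+ .$$
Sampled noise approximately reproduces both numbers without any penalty.

**Theorem 5.** *Take clean targets and any $\Sigma\succ0$, and suppose that $TD\le1/8$. Set*
$$\gamma=\frac T2\operatorname{tr}\Sigma=\frac{\alpha\sigma^2\operatorname{tr}\Sigma}{2B}.$$
*Then*
$$\sum_{j=\min(r,r_\gamma)+1}^{\max(r,r_\gamma)}\Big|\frac{\lambda_j}\gamma-1\Big|\le4(1+TDr).\tag{7}$$
*If no exponent is zero, then also $|\mathbb E_{\pi_r}\operatorname{tr}U-\Lambda_\gamma|\le\gamma(3+2TDr)$.*

No spectral gap is required. Since $\gamma$ is proportional to the total variance, strong directions raise the threshold that weak directions must pass.

Consider a power law $\lambda_j=j^{-a}$ with $a>1$, and let $TD\to0$ and $DT^{1/a}\to\infty$. Then $r_\gamma\sim\gamma^{-1/a}\to\infty$. If $r/r_\gamma$ stayed away from one along a subsequence, the left side of (7) would be at least a constant times $\max(r,r_\gamma)$, which (7) forbids. Hence
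$$r\sim\Big(\frac{2B}{\alpha\sigma^2\operatorname{tr}\Sigma}\Big)^{1/a}.$$

## 6. Related Work

Exact learning curves for linear networks were derived by Fukumizu (1998) and Saxe et al. (2014), and for DAEs by Pretorius et al. (2018). Formula (4) is a stochastic version of the Riccati solutions of Yan et al. (1994) and Fukumizu.

The closest work concerns collapse under gradient noise. Chen et al. (2023) give a condition for attraction to invariant sets, and analyse linear networks under assumptions that decouple the modes. Varre et al. (2024) study a label-noise diffusion similar to (2). They show that a determinant decays and that singular values repel. Wang and Jacot (2024) obtain a low-rank bias in the presence of weight decay, and the preprint arXiv:2612.13581 studies regularisation by label noise in matrix sensing. Stationary laws have been computed for diagonal networks (Ziyin et al., 2023) and mode by mode (Corlouer et al., 2026). To our knowledge, these works do not determine the limiting rank of the coupled discrete algorithm or its joint stationary spectrum.

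Several tools come from probability. Formula (5) follows Khasminskii's method for Lyapunov exponents, and equally spaced exponents for isotropic products go back to Le Jan (1985) and Newman (1986). At full rank, (6) is a form of the matrix Dufresne identity (Rider and Valkó, 2016). Grabsch and Texier (2016) found related transitions for a matrix Riccati equation in disordered wires. Our use of logarithmic drift over long blocks comes from the theory of population persistence (Schreiber et al., 2011).

## 7. Conclusion and Future Work

For tied linear DAEs under strong corruption, sampling the noise can remove features that the averaged loss always keeps. Their number is set by the signs of the Lyapunov exponents of one linear equation. We computed these exponents for isotropic gradient noise, and related the rank to weight decay for clean targets and small $TD$.

The analysis does not cover untied weights, nonlinear units, unbounded noise or a zero exponent. It also gives no explicit value for $\sigma_0$, which depends on the dimension and the other fixed parameters. Extending the rank law to moderate noise is a natural next step.

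## Supplementary material

Constants $C$ depend on the fixed quantities of §2, but not on $\sigma$ or the initialisation. We write $u_n=\operatorname{tr}U_n$. Besides Itô calculus and the martingale strong law, we use three standard results.

- **(S1)** Suppose that Markov chains have jumps tending to zero, and one-step means and covariances which, divided by $\alpha$, converge to the coefficients of a well-posed, non-explosive diffusion with continuous coefficients. If these limits are locally uniform and the initial states converge, the chains converge in distribution to the diffusion in the time $\alpha n$ (Ethier and Kurtz, 1986, Corollary 7.4.2).
- **(S2)** A smooth, elliptic, non-explosive diffusion on a connected manifold has at most one stationary law. On a compact manifold it has one, and approaches it exponentially fast, uniformly in the starting point. Time averages then converge almost surely.
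- **(S3)** For such a diffusion with generator $\mathcal L$, a probability measure $\pi$ is stationary if $\int\mathcal Lf\,d\pi=0$ for all smooth compactly supported $f$ (Echeverría's theorem; Ethier and Kurtz, 1986, Theorem 4.9.17).

### A. Limiting dynamics: proof of Proposition 1

Boundedness of the data and noise gives $\|J_n\|\le C\alpha^{-1/2}$ and $\|S_n\|\le C$. The cap gives $u_n\le\alpha^{-1/2}$. Hence $\|A_n\|\le C\sqrt\alpha$, and each step preserves rank when $\alpha$ is small.

Moreover, $1-c_n\le C\sqrt\alpha$, and $c_n=1$ unless $u_n\ge\alpha^{-1/2}/2$. Therefore $1-c_n\le C\alpha u_n$, and
$$c_n(I+A_n)=I+\alpha(J_n-2\Sigma)+O\big(\alpha(1+u_n)\big).\tag{8}$$

Equation (2) gives
$$dU=dM\,U+U\,dM+dN\,U\,dN-4U^2dt.\tag{9}$$
By Itô's product rule, $U=\Phi X\Phi^\top$ solves (9) if $\dot X=-4X\Phi^\top\Phi X$. This ordinary differential equation is solved by
$$X_t=Z_0\Big(I+4\int_0^tY_s^\top Y_s\,ds\Big)^{-1}Z_0^\top.$$
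The coefficients of (9) are locally Lipschitz, so this is the unique solution. It proves (4), and shows that $U_t$ neither explodes nor changes rank in finite time.

Let $\Psi_n$ be the product of the first $n$ multipliers in (1), so that $U_n=\Psi_nU_0\Psi_n^\top$. On bounded sets the cap is inactive for small $\alpha$. By the moments in §3.1 and (S1), the pair $(U_n,\Psi_n)$ converges to the solution of (9) together with
$$d\Psi=(dM-2U\,dt)\Psi,\qquad\Psi_0=I.$$
This last equation is linear in $\Psi$, so its solution exists for all time and is invertible. ∎

### B. Volume growth: proof of Lemma 2

**A drift formula.** The definition of $N$ gives, for any matrix $X$,
$$dN\,X\,dN=\big(K\operatorname{tr}X+\operatorname{tr}(KX)I+KX^\top+X^\top K\big)dt.\tag{10}$$
Let $Y_t=\Phi_tY_0$ be a $D\times k$ matrix of rank $k$. For a fixed $Q\succ0$, define
$$F_Q=\tfrac12\log\det(Y^\top QY),\quad G=Y(Y^\top QY)^{-1}Y^\top,\quad P=GQ,\quad R=Q-QGQ.$$
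The matrices $G,P,R$ are bounded functions of the range of $Y$. They satisfy $P^2=P$, $\operatorname{tr}P=k$ and $RG=0$. Expanding the log-determinant to second order gives
$$dF_Q=\operatorname{tr}(P\,dM)+\tfrac12\operatorname{tr}(G\,dN\,R\,dN)-\tfrac12\operatorname{tr}(P\,dN\,P\,dN).$$
By (10), the drift of $F_Q$ is
$$\begin{aligned}b_Q={}&2\operatorname{tr}(\Sigma P)-k\operatorname{tr}(KP)-\tfrac12\operatorname{tr}\big(K(P^\top P+PP^\top)\big)\\&+\tfrac12\big[\operatorname{tr}(KG)\operatorname{tr}R+\operatorname{tr}G\operatorname{tr}(KR)\big].\end{aligned}\tag{11}$$
For $Q=I$ we have $G=P=\Pi$ and $R=I-\Pi$, so $b_I=g_k(\Pi)$.

**Ergodicity.** The range of $Y_t$ is a diffusion on the Grassmannian, with tangent noise $(I-\Pi)\,dN\,\Pi$. Since $K\succ0$, the covariance of $N$ is nondegenerate on symmetric matrices, and this diffusion is elliptic. By (S2),
$$\mathbb E[F_I(t)-F_I(0)]=\Gamma_kt+O(1),\qquad F_I(t)/t\to\Gamma_k\ \text{ almost surely}.\tag{12}$$
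The error is uniform in $Y_0$ and $t$.

**Singular values.** The first part of (12) says that $\mathbb E\log\|(\wedge^k\Phi_t)\omega\|=\Gamma_kt+O(1)$ for every unit decomposable $k$-vector $\omega$.

Let $\omega_*$ be the wedge product of the top $k$ right singular vectors of $\Phi_t$. Then
$$\|(\wedge^k\Phi_t)\omega\|\ge\|\wedge^k\Phi_t\|\,|\langle\omega,\omega_*\rangle|.$$
For uniformly random $\omega$, the mean of $\log|\langle\omega,\omega_*\rangle|$ is a finite constant. Averaging over $\omega$ gives $\mathbb E\log\|\wedge^k\Phi_t\|\le\Gamma_kt+C$.

Now let $\omega$ be the wedge product of the top $k$ left singular vectors of $Z_0$. Then
$$\|(\wedge^k\Phi_t)\omega\|\le\frac{\|\wedge^k(\Phi_tZ_0)\|}{\|\wedge^kZ_0\|}\le\|\wedge^k\Phi_t\|.$$
The logarithm of the middle term thus has mean $\Gamma_kt+O(1)$, uniformly in $Z_0$. The norm of a $k$-th exterior power is the product of the top $k$ singular values. Subtracting the statement for $k-1$ therefore proves the estimate in the lemma. Taking $U_0=I$ and $t\to\infty$ gives the ordering of the exponents. ∎

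### C. The rank law: proof of Theorem 3

**Step 1: control of the norm.** We have
$$u_{n+1}\le u_n+2\operatorname{tr}(A_nU_n)+C\alpha u_n.$$
Since $\mathbb ES_n\succeq I$ and $\operatorname{tr}U_n^2\ge u_n^2/D$,
$$\mathbb E[u_{n+1}\mid U_n]\le u_n+\alpha(Cu_n-4u_n^2/D)\le u_n+\alpha(C'-u_n-u_n^2/D).\tag{13}$$

Fix $t\ge1$ and a block length $L=\lceil t/\alpha\rceil$. Iterating and summing (13) gives
$$\mathbb Eu_L\le C'+u_0/2,\qquad\alpha\sum_{n<L}\mathbb Eu_n^2\le C_t(1+u_0).\tag{14}$$
For fixed $\alpha$ the sequence $u_n$ is bounded. The first inequality and the martingale strong law give, for every offset $i$,
$$\limsup_{p\to\infty}\frac1p\sum_{j<p}(1+u_{i+jL})\le\bar C:=1+2C'\quad\text{almost surely}.\tag{15}$$
The constant $\bar C$ does not depend on $t$ or $\alpha$.

**Step 2: uniform comparison with the diffusion.** For $s_k(U_0)>0$, define
$$h_{U_0}(\Psi)=\log\frac{s_k(\Psi U_0\Psi^\top)}{s_k(U_0)},\qquad\ell(\Psi)=\log\big(\|\Psi\|_F^2+\|\Psi^{-1}\|_F^2\big).$$
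The multiplicative inequality for singular values gives $|h_{U_0}|\le\ell$ and
$$|h_{U_0}(\Psi')-h_{U_0}(\Psi)|\le2\log\max\big(\|\Psi'\Psi^{-1}\|,\|\Psi\Psi'^{-1}\|\big).$$
The functions $h_{U_0}$ are therefore equicontinuous on invertible matrices, however small $s_k(U_0)$ may be.

By (8), one step changes $\ell(\Psi_n)$ by a martingale increment of size $O(\sqrt\alpha)$ plus a remainder of size $O(\alpha(1+u_n))$. Cauchy–Schwarz and (14) give
$$\mathbb E\,\ell(\Psi_L)^2\le C_t(1+u_0).\tag{16}$$
By Fatou's lemma, the same bound holds for the diffusion value $\Psi_t$.

We claim that, for every finite $u^*$,
$$\sup_{u_0\le u^*,\ s_k(U_0)>0}\big|\mathbb Eh_{U_0}(\Psi_L)-\mathbb Eh_{U_0}(\Psi_t)\big|\to0\quad\text{as }\alpha\to0.\tag{17}$$
Take any sequence of such initial states, with $\alpha\to0$. Along a subsequence the states converge to some $U_*$, possibly of lower rank. By Arzelà–Ascoli, we may also assume that $h_{U_0}$ converges locally uniformly to some $h$.

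By Section A and continuity of the diffusion in its initial state, both $\Psi_L$ and $\Psi_t$ converge in distribution to the diffusion value $\Psi_t^*$ started from $U_*$. The bound (16) gives uniform integrability. Both expectations thus tend to $\mathbb Eh(\Psi_t^*)$, which proves (17).

**Step 3: drift over one block.** Let $v=4\int_0^t\|\Phi_s\Phi_t^{-1}\|^2ds$. Formula (4) implies
$$Y_t(I+vY_t^\top Y_t)^{-1}Y_t^\top\preceq U_t\preceq Y_tY_t^\top,$$
and hence
$$0\le\log s_k(Y_tY_t^\top)-\log s_k(U_t)\le\log\big(1+v\|\Phi_t\|^2s_k(U_0)\big).\tag{18}$$
The variable $v\|\Phi_t\|^2$ is integrable and does not depend on $U_0$. The mean of the right side therefore tends to zero with $s_k(U_0)$.

Write $\zeta=h_{U_0}(\Psi_L)$. We claim that for each $\eta>0$ there are $t$ and $b_0>0$ such that, for all small $\alpha$,
$$\mathbb E\zeta\le\alpha L\big(2\chi_k+\eta(1+u_0)\big),\tag{19}$$
$$\mathbb E\zeta\ge\alpha L\big(2\chi_k-\eta(1+u_0)\big)\quad\text{if }s_k(U_0)\le b_0.\tag{20}$$

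Choose $t\ge1$ so that the constant in Lemma 2 is at most $\eta t/4$. Choose $b_0$ so that the right side of (18) has mean at most $\eta t/4$ whenever $s_k(U_0)\le b_0$. By (16), $|\mathbb E\zeta|\le\sqrt{C_t(1+u_0)}$, so both claims hold when $u_0$ exceeds some large $u^*$. For $u_0\le u^*$ they follow from Lemma 2, (17) and (18).

**Step 4: collapse.** Let $m<k\le\operatorname{rank}W_0$, so that $\chi_k<0$. Take $\eta<\delta/\bar C$. For fixed $\alpha$, the block increments of $\log s_k$ have bounded second moments, by (16) and the cap. The martingale strong law, (15) and (19) give
$$\limsup_j\frac{\log s_k(U_{jL})}{\alpha jL}\le2\chi_k+\delta<0.$$
Thus $s_k(U_{jL})\le b_0$ eventually. From then on (20) applies, and the lower limit is at least $2\chi_k-\delta$. Within a block, $\log s_k$ changes by at most $CL\sqrt\alpha$. This proves (a).

**Step 5: survival.** Take $k=m\ge1$, so that $\chi_m>0$. Fix an offset $i$ and put $z_j=\log(b_0/s_m(U_{i+jL}))$. For $a>0$, let $\varphi$ vanish on $(-\infty,0]$ and satisfy $\varphi'(z)=\min(z/a,1)$ for $z\ge0$. Taylor's inequality, (16) and (20) give
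$$\mathbb E[\varphi(z_{j+1})-\varphi(z_j)\mid U_{i+jL}]\le-2\alpha L\chi_m\varphi'(z_j)+\Big(\alpha L\eta+\frac{C_t}{2a}\Big)(1+u_{i+jL}).$$
The function $\varphi$ is nonnegative and 1-Lipschitz, and $\alpha L\ge1$. Summing over $j$ and using the martingale strong law and (15), we get
$$\limsup_{p\to\infty}\frac1p\sum_{j<p}\varphi'(z_j)\le\frac{\bar C}{2\chi_m}\Big(\eta+\frac{C_t}{2a}\Big).$$
Choose first $\eta$ and then $a$ so that this is at most $\delta$. With $b=b_0e^{-a}$, we have $\varphi'(z_j)=1$ whenever $s_m(U_{i+jL})<b$. Averaging over the $L$ offsets proves (b).

**Step 6: the long-run distribution.** For $m=0$, part (a) gives (c), with $\pi_0$ the point mass at zero. Let $m\ge1$, and let $\mathcal M_m$ be the connected manifold of positive semidefinite matrices of rank $m$.

The diffusion (9) stays in $\mathcal M_m$. It is elliptic there, because the matrices $XU+UX$ with $X$ symmetric fill the tangent space. By (S2) it has at most one stationary law.

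For smooth compactly supported $f$ on symmetric matrices, Taylor expansion of (1) gives
$$\mathbb E[f(U_{n+1})-f(U_n)\mid U_n]=\alpha\mathcal Lf(U_n)+o(\alpha).$$
This is uniform in $U_n$, since relative jumps are $O(\sqrt\alpha)$. Sum over $n$ and apply the martingale strong law to a countable $C^2$-dense family of test functions. Almost surely, every limit point $\mu$ of the empirical distributions satisfies $|\int\mathcal Lf\,d\mu|\le e_f(\alpha)$, where $e_f(\alpha)\to0$ is deterministic.

Take any sequence of such limit points with $\alpha\to0$. It is tight by (15). Any subsequential limit is carried by matrices of rank at most $m$, by (a). It gives no mass to lower ranks, because (b) holds for arbitrarily small $\delta$. It also annihilates every $\mathcal Lf$, so it is stationary on $\mathcal M_m$ by (S3).

Thus $\pi_m$ exists, and every such sequence converges to it. This proves (c). ∎

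### D. Isotropic gradient noise: proof of Theorem 4

Let $K=\kappa I$. In every orthonormal basis, the entries of $N_t$ on and above the diagonal are independent. Their variances are $4\kappa t$ on the diagonal and $2\kappa t$ off it.

**(a)** Write subspaces near $\Pi$ as graphs of linear maps $X$ from the range of $\Pi$ to its orthogonal complement. These coordinates agree with geodesic normal coordinates to second order. In block notation, at $X=0$,
$$dX=dM_{21}-dN_{21}\,dN_{11}=2\Sigma_{21}\,dt+dN_{21}.$$
The gradient of $\operatorname{tr}(\Sigma\Pi)$ at this point is $2\Sigma_{21}$. The generator on the Grassmannian is therefore
$$\kappa\Delta+\nabla\operatorname{tr}(\Sigma\Pi)\cdot\nabla.$$
Its stationary density is proportional to $e^{\operatorname{tr}(\Sigma\Pi)/\kappa}$. Substituting into (5) proves (a).

**(b)** Now $\Gamma_k=2\lambda k+\kappa k(D-2k-1)$, which gives the formula for $\chi_k$.

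Consider a point of $\mathcal M_m$ whose nonzero eigenvalues are distinct. By (9) and second-order perturbation theory, $s_i$ has quadratic variation $16\kappa s_i^2\,dt$, has no covariation with the other eigenvalues, and has drift
$$4\lambda s_i-4s_i^2+4\kappa s_i+2\kappa\sum_{j\ne i}\Big(s_j+\frac{(s_i+s_j)^2}{s_i-s_j}\Big).$$
Each summand equals $4s_i^2/(s_i-s_j)-3s_i$. For the $D-m$ zero eigenvalues this is $s_i$. The drift is thus
$$(2\chi_m+8\kappa)s_i-4s_i^2+8\kappa\sum_{j\le m,\ j\ne i}\frac{s_i^2}{s_i-s_j}=\frac{8\kappa}w\,\partial_i(s_i^2w),$$
with $w$ as in (6). For rotation invariant $f$ we obtain
$$\mathcal Lf=\frac{8\kappa}w\sum_i\partial_i(s_i^2w\,\partial_if).$$

If $f$ has compact support in $\mathcal M_m$, then $\int w\,\mathcal Lf\,ds=0$, because $w$ vanishes where two eigenvalues meet. Since $\mathcal L$ commutes with rotations, a general test function reduces to this case by averaging over rotations. Finally, $w$ is integrable because $\chi_m>0$. By (S3), the rotation invariant law with eigenvalue density proportional to $w$ is stationary, so it equals $\pi_m$. ∎

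### E. Comparison with weight decay: proof of Theorem 5

We work in an eigenbasis of $\Sigma$, with $K=T\Sigma$, and bound $\Gamma_k$ from both sides by choosing $Q$ in (11). Write $\Lambda=\Lambda_\gamma$ and $a_k=2-T(k+1)>0$. We will use
$$T\operatorname{tr}\Sigma=2\gamma,\qquad\Lambda\ge\operatorname{tr}\Sigma-D\gamma.$$

**Lower bound.** We first show that, for $l\ge1$ and $k=l+2\le D$,
$$\Gamma_k\ge a_k(\lambda_1+\dots+\lambda_l).\tag{21}$$

Take $Q=\operatorname{diag}(\rho I_l,I_{D-l})$ and let $\rho\to\infty$. By the Cauchy–Binet formula, the polynomial $\rho^{-l}\det(Y^\top QY)$ converges coefficientwise to
$$f(Y)=\sum_{|\mathcal I|=k,\ \mathcal I\supset\{1,\dots,l\}}\det(Y_{\mathcal I})^2\ \le\ \det(Y^\top Y),$$
where $Y_{\mathcal I}$ consists of the rows in $\mathcal I$. Wherever $f>0$, the drift of $\frac12\log f$ is therefore $\lim b_Q$.

At such a point, the range of $Y$ has a basis
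$$\begin{pmatrix}I_l&0\\X&V\end{pmatrix},\qquad V^\top V=I_2,\quad V^\top X=0.$$
In this basis $Y^\top QY=\operatorname{diag}(\rho I+X^\top X,I_2)$. As $\rho\to\infty$,
$$G\to\begin{pmatrix}0&0\\0&VV^\top\end{pmatrix},\quad P\to\begin{pmatrix}I&0\\X&VV^\top\end{pmatrix},\quad R\to\begin{pmatrix}X^\top X&-X^\top\\-X&I-VV^\top\end{pmatrix}.$$

Let $K_1,K_2$ be the diagonal blocks of $K$. In the limit $\operatorname{tr}G=2$, so the second line of (11) is at least $\operatorname{tr}(K_1X^\top X)$. Every diagonal entry of $K_2$ is at most every diagonal entry of $K_1$, so
$$\begin{aligned}\tfrac12\operatorname{tr}\big(K(P^\top P+PP^\top)\big)&=\operatorname{tr}(KP)+\tfrac12\operatorname{tr}(K_1X^\top X)+\tfrac12\operatorname{tr}(K_2XX^\top)\\&\le\operatorname{tr}(KP)+\operatorname{tr}(K_1X^\top X).\end{aligned}$$
The terms in $X$ cancel, which is the purpose of the two extra dimensions. The drift is at least $a_k\operatorname{tr}(\Sigma P)\ge c$, where $c$ is the right side of (21).

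We finish with McKean's argument. Start with $f(Y_0)>0$. Until the first zero of $f(Y_t)$,
$$F_I(t)\ge\tfrac12\log f(Y_t)\ge\tfrac12\log f(Y_0)+ct+\mathfrak m_t,$$
where $\mathfrak m$ is a continuous local martingale. As a time-changed Brownian motion, $\mathfrak m$ either converges at the end of its lifetime or has upper limit $+\infty$ there.

Suppose that $f(Y_t)$ reached zero in finite time. Convergence of $\mathfrak m$ would contradict the second inequality, and an infinite upper limit would contradict the continuity of $F_I$. So the lifetime is infinite, and in either case $\limsup\mathfrak m_t/t\ge0$. Now (12) gives (21).

Take $l=r_\gamma$. This is at least one, since $\lambda_1\ge\operatorname{tr}\Sigma/D>\gamma$. If $l\le D-2$, then (21) gives
$$\Gamma_{l+2}\ge2(\Lambda+l\gamma)-T(l+3)\operatorname{tr}\Sigma=2\Lambda-6\gamma.$$
If $l\ge D-1$, then (5) gives $\Gamma_D=a_D\operatorname{tr}\Sigma\ge2\Lambda-4\gamma$. In both cases,
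$$\Gamma_r\ge2\Lambda-6\gamma.\tag{22}$$
The right side is at least $(2-TD-3T)\operatorname{tr}\Sigma>0$, so $r\ge1$.

**Upper bound.** Fix $k\ge1$ and put $\rho=1/(Tk)\ge1$. Take $Q$ diagonal, with entries
$$q_i=\min\big(\max(\lambda_i/\gamma,1),\rho\big).$$
Let $p_i$ be the diagonal entries of the orthogonal projection $Q^{1/2}GQ^{1/2}$. Then $0\le p_i\le1$ and $\sum_ip_i=k$, and
$$P_{ii}=p_i,\qquad G_{ii}=p_i/q_i,\qquad R_{ii}=q_i(1-p_i).$$
Also $(P^\top P+PP^\top)_{ii}\ge2(P^2)_{ii}=2p_i$. Define
$$E=\sum_i(\lambda_i-\gamma)_+(1-p_i)+\sum_i(\gamma-\lambda_i)_+p_i=k\gamma+\Lambda-\sum_i\lambda_ip_i.$$

Our choice of $q_i$ gives
$$\frac{\lambda_i}{q_i}\le\gamma+\frac{\lambda_i}\rho,\qquad1\le q_i\le1+\frac{(\lambda_i-\gamma)_+}\gamma,\qquad\lambda_iq_i\le\gamma q_i+\rho(\lambda_i-\gamma)_+.$$
Consequently,
$$\operatorname{tr}G\le k,\quad\operatorname{tr}(\Sigma G)\le3k\gamma,\quad\operatorname{tr}R\le D+E/\gamma,\quad\operatorname{tr}(\Sigma R)\le D\gamma+(1+\rho)E.$$
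Substituting into (11) yields
$$b_Q\le a_k(k\gamma+\Lambda)+2TDk\gamma-\big(a_k-2Tk-\tfrac12\big)E.$$

The last bracket is at least one, because $TD\le1/8$. The first term satisfies
$$a_k(k\gamma+\Lambda)\le2k\gamma+2\Lambda-T(k+1)(\operatorname{tr}\Sigma-D\gamma)\le2\Lambda-2\gamma+2TDk\gamma.$$
Since $\sum_i\lambda_ip_i\le\lambda_1+\dots+\lambda_k$, we also have
$$E\ge E_k:=\sum_{j=\min(k,r_\gamma)+1}^{\max(k,r_\gamma)}|\lambda_j-\gamma|.$$
The difference $F_Q-F_I$ is bounded, so (12) implies $\Gamma_k\le\sup b_Q$. Thus
$$\Gamma_k\le2\Lambda-2\gamma+4TDk\gamma-E_k.\tag{23}$$
Combining (22) with (23) at $k=r$ gives $E_r\le4\gamma(1+TDr)$, which is (7).

**The mean trace.** Run (2) with $Z\in\mathbb R^{D\times r}$ and $U_0$ distributed as $\pi_r$. By (4), the range of $Z_t$ moves under $\Phi_t$. As in Section B, $\frac12\log\det(Z^\top Z)$ has drift $g_r(\Pi)-2\operatorname{tr}U$ and bounded volatility.

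This log-determinant is a function of $U$, so it is stationary, and its ratio to $t$ tends to zero in probability. The law $\pi_r$ is unique and hence ergodic. Taking time averages gives $\mathbb E_{\pi_r}\operatorname{tr}U=\Gamma_r/2$. The last claim of the theorem now follows from (22) and (23). ∎
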